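\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cb}{\widehat{c}_\beta}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]

\title{A short proof of the optimal rates of linear convergence of the averaged alternating modified reflections method for two subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The averaged alternating modified reflections (AAMR) method computes the projection onto an intersection of convex sets from the projectors onto the individual sets. For two subspaces of a Euclidean space, Arag\'on Artacho and Campoy found its rate of linear convergence for all values of the parameters, decided when that rate is attained, and minimized it. We give a short and self-contained proof of these results. Alternating products of modified reflectors obey a three-term recurrence, which yields a closed formula for the powers of the AAMR operator. The exact order of convergence is read from this formula, and the best parameters follow from two inequalities. No normal form for the subspaces, test of semisimplicity or differentiation is needed, and the argument extends to Hilbert spaces.
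\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{averaged alternating modified reflections (AAMR) algorithm} was proposed by Arag\'on Artacho and Campoy~\cite{AAMR} to project a point onto an intersection of convex sets. We are concerned with two subspaces $U$ and $V$ of $\R^n$. To compute $P_{U\cap V}(z)$, one chooses $\alpha\in\,]0,1]$, $\beta\in\,]0,1[$ and $x_0\in\R^n$, iterates
\begin{equation*}
x_{k+1}:=(1-\alpha)x_k+\alpha(2\beta P_{V-z}-I)(2\beta P_{U-z}-I)(x_k),\quad k=0,1,2,\ldots,
\end{equation*}
and monitors $P_U(x_k+z)$. The iteration is affine, so its speed is that of the powers of its linear part.

Rates of projection methods for two subspaces are expressed through the Friedrichs angle $\theta_F$. The rate is $\cos^2\theta_F$ for alternating projections~\cite{KW88} and $\cos\theta_F$ for the Douglas--Rachford method~\cite{BCNPW14}. Relaxations of both were treated in~\cite{BCNPW16}, by writing the projectors as block matrices in terms of the principal angles and deciding which eigenvalues are semisimple. That framework was applied to generalized alternating projections by F\"alt and Giselsson~\cite{FG17} and, recently, to a wider family of schemes by Li, Wei and Zhang~\cite{LWZ26}. It is also the basis of the only analysis of the rate of AAMR for all parameters that we know, due to Arag\'on Artacho and Campoy~\cite[Theorems~3.1 and~3.2]{AC19}.

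Our purpose is to prove these two theorems, in full, by a shorter route. We show that one step of the unaveraged method amounts to two steps of a three-term recurrence driven by the symmetric matrix $P_U+P_V-I$. The analysis then reduces to the two roots of a scalar quadratic equation. The idea of passing to half-steps comes from the theory of successive over-relaxation of Young~\cite{Y54} and of Golub and Varga~\cite{GV61}, and the matrix $P_U+P_V-I$ is a classical tool in the study of two subspaces~\cite{Davis}. No result of these works is assumed. In $\R^n$ we use only the spectral theorem for symmetric matrices, the equivalence of norms and the spectral radius formula.

Section~\ref{sec:prelim} contains the definitions and the formula for the powers. The two theorems are proved in Section~\ref{sec:rate}, and the argument is compared with earlier ones in Section~\ref{sec:comparison}. Section~\ref{sec:hilbert}, which the main proof does not need, treats the extension to infinite dimensions proposed in~\cite[Section~6]{AC19}. Section~\ref{sec:conclusions} concludes.

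\section{Preliminaries}\label{sec:prelim}

Let $U\neq V$ be subspaces of $\R^n$ with $U\cap V\neq\{0\}$, and let $P_U$ and $P_V$ be their orthogonal projectors. These hypotheses are implied by the standing assumptions of~\cite{AC19}. Set
$$U_0:=U\cap(U\cap V)^\perp,\qquad V_0:=V\cap(U\cap V)^\perp,\qquad W:=U_0+V_0\neq\{0\}.$$
Then
\begin{equation}\label{eq:split}
\R^n=(U^\perp\cap V^\perp)\oplus(U\cap V)\oplus W
\end{equation}
is an orthogonal decomposition into subspaces invariant under $P_U$ and $P_V$.

\begin{definition}
The \emph{Friedrichs angle} $\theta_F\in\,]0,\frac{\pi}{2}]$ is determined by
$$\cos\theta_F=c_F:=\sup\{\langle u,v\rangle : u\in U_0,\ v\in V_0,\ \|u\|\leq1,\ \|v\|\leq1\}.$$
We write $s_F:=\sin\theta_F$.
\end{definition}

Here $c_F<1$ by compactness, since $U_0\cap V_0=\{0\}$. The angle enters the proof only through the following fact, which is well known (see~\cite{KJA10} for the spectrum of a sum of two projectors).

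\begin{fact}\label{fact:H}
Let $H:=P_U+P_V-I$. The extreme eigenvalues of $H|_W$ are $\pm c_F$.
\end{fact}
\begin{proof}
The map $L:U_0\times V_0\to W$, $L(u,v):=u+v$, is bijective, and $L^*x=(P_Ux,P_Vx)$. Hence $(H+I)|_W=LL^*$ is similar to $L^*L$. On the sphere $\|u\|^2+\|v\|^2=1$, the quadratic form of $L^*L$ is $\|u+v\|^2=1+2\langle u,v\rangle$, whose extreme values are $1\pm c_F$.
\end{proof}

\subsection{The averaged alternating modified reflections operator and its powers}

\begin{definition}
For $\alpha\in\,]0,1]$ and $\beta\in\,]0,1[$, the \emph{modified reflectors} and the \emph{AAMR operator} are
$$A:=2\beta P_U-I,\qquad B:=2\beta P_V-I,\qquad T=T_{\alpha,\beta}:=(1-\alpha)I+\alpha BA.$$
\end{definition}

Put $\kappa:=2\beta-1$. For $c\in[-1,1]$, define the complex numbers
$$\zeta_\pm(c):=\beta c\pm\sqrt{\beta^2c^2-\kappa}\qquad\text{and}\qquad\lambda_\pm(c):=1-\alpha+\alpha\zeta_\pm(c)^2.$$
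We omit the argument $c$ when it is clear. The numbers $\zeta_\pm$ are the roots of $\zeta^2=2\beta c\,\zeta-\kappa$, so their sum is $2\beta c$ and their product is $\kappa$.

\begin{proposition}\label{prop:powers}
For each $k\geq1$ there are real polynomials $a_k$ and $b_k$ such that
\begin{equation}\label{eq:powers}
T^k=a_k(H)+B\,b_k(H)\qquad\text{and}\qquad\lambda_\pm^k=a_k(c)+\zeta_\pm b_k(c)\quad\text{for all }c\in[-1,1].
\end{equation}
Moreover,
\begin{equation}\label{eq:b}
(\zeta_+-\zeta_-)\,b_k(c)=\lambda_+^k-\lambda_-^k\qquad\text{and}\qquad b_k(c)=2\alpha\beta c\sum_{i=0}^{k-1}\lambda_+^i\lambda_-^{k-1-i}.
\end{equation}
\end{proposition}
\begin{proof}
Since $P_VH=P_VP_U$, we have
$$BA+\kappa I=4\beta^2P_VP_U-2\beta H=2\beta BH,$$
and symmetrically $AB+\kappa I=2\beta AH$. Apply these identities to the last two factors of the alternating products $Y_0:=I$, $Y_1:=B$, $Y_2:=BA$, $Y_3:=BAB,\ldots$ to get
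\begin{equation}\label{eq:recurrence}
Y_{j+2}=2\beta\,Y_{j+1}H-\kappa Y_j.
\end{equation}
The powers $\zeta_\pm^j$ obey the same recurrence with $c$ in place of $H$. By induction, there are real polynomials $p_j,q_j$ with $Y_j=p_j(H)+Bq_j(H)$ and $\zeta_\pm^j=p_j(c)+\zeta_\pm q_j(c)$. The binomial theorem expresses $T^k$ in terms of the $(BA)^j=Y_{2j}$, and $\lambda_\pm^k$ in terms of the $\zeta_\pm^{2j}$, with the same coefficients. This proves~\eqref{eq:powers}.

Subtraction gives the first equality in~\eqref{eq:b}. As $\lambda_+-\lambda_-=2\alpha\beta c\,(\zeta_+-\zeta_-)$, the second follows whenever $\zeta_+\neq\zeta_-$, and then for all $c$ by continuity.
\end{proof}

\subsection{Rates of linear convergence}

\begin{definition}
A matrix $M$ is \emph{linearly convergent} to $M^\infty$ with \emph{rate} $\mu\in[0,1[$ if $\|M^k-M^\infty\|=O(\mu^k)$. The least such $\mu$, if there is one, is the \emph{optimal linear convergence rate}. We write $\gamma(M):=\max\{|\lambda|:\lambda\in\{0\}\cup\sigma(M)\setminus\{1\}\}$, where $\sigma(M)$ is the spectrum of $M$.
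\end{definition}

For nonnegative sequences, $f_k\asymp g_k$ means that $C^{-1}g_k\leq f_k\leq Cg_k$ for all $k\geq1$, with $C>0$ independent of $k$. The rate of $T$ will be described by
$$r(c):=\max\{|\lambda_+(c)|,|\lambda_-(c)|\}\qquad\text{and}\qquad\cb:=\frac{\sqrt{\kappa^+}}{\beta},$$
where $t^+:=\max\{t,0\}$. Note that $\cb<1$, because $\beta^2-\kappa=(1-\beta)^2$. The sum and the product of the roots give
\begin{equation}\label{eq:product}
\lambda_+\lambda_-=(1-\alpha-\alpha\kappa)^2+\alpha(1-\alpha)(\zeta_++\zeta_-)^2=(1-2\alpha\beta)^2+4(1-\alpha)\alpha\beta^2c^2.
\end{equation}

\begin{proposition}\label{prop:r}
The function $r$ is even, nondecreasing on $[0,1]$ and strictly increasing on $[\cb,1]$, with $r(1)=1$. It equals $\sqrt{\lambda_+\lambda_-}$ on $[0,\cb[$, and it equals $\lambda_+=1+2\alpha\beta(c\,\zeta_+-1)$ on $[\cb,1]$.
\end{proposition}
\begin{proof}
Changing the sign of $c$ changes the signs of the roots, so $r$ is even. On $[0,\cb[$ the roots are conjugate, so $r^2=\lambda_+\lambda_-$, which is nondecreasing by~\eqref{eq:product}. On $[\cb,1]$ they are real, $|\zeta_-|\leq\zeta_+$, and $\zeta_+$ increases strictly to $\zeta_+(1)=1$. There $r=\lambda_+=1-\alpha+\alpha(2\beta c\,\zeta_+-\kappa)$. The two pieces join because $r$ is continuous.
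\end{proof}

\section{Convergence rate analysis}\label{sec:rate}

The first theorem is~\cite[Theorem~3.1]{AC19}, supplemented by the two-sided estimate~\eqref{eq:order}.

\begin{theorem}\label{th:rate}
Let $\alpha\in\,]0,1]$ and $\beta\in\,]0,1[$. Then $\gamma(T_{\alpha,\beta})=\gamma<1$, where
\begin{equation}\label{eq:rate}
\gamma:=\begin{cases}
1-4\alpha\beta(1-\beta),&\text{if }0\leq c_F<c(\alpha,\beta);\\
\sqrt{4(1-\alpha)\alpha\beta^2c_F^2+(1-2\alpha\beta)^2},&\text{if }c(\alpha,\beta)\leq c_F<\cb;\\
1+2\alpha\beta\left(\beta c_F^2-1+c_F\sqrt{\beta^2c_F^2-2\beta+1}\right),&\text{if }\cb\leq c_F<1;
\end{cases}
\end{equation}
with $c(1,\beta):=0$ and
$$c(\alpha,\beta):=\sqrt{\frac{\left((1-4\alpha\beta(1-\beta))^2-(1-2\alpha\beta)^2\right)^+}{4(1-\alpha)\alpha\beta^2}}\quad\text{for }\alpha<1.$$
Furthermore,
\begin{equation}\label{eq:order}
\left\|T_{\alpha,\beta}^k-P_{U^\perp\cap V^\perp}\right\|\asymp\begin{cases}
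k\gamma^k,&\text{if }\beta=\frac{1}{1+\sin\theta_F}\text{ and }\theta_F<\frac{\pi}{2};\\
\gamma^k,&\text{otherwise.}
\end{cases}
\end{equation}
In particular, $T_{\alpha,\beta}$ converges linearly to $P_{U^\perp\cap V^\perp}$ with every rate $\mu\in\,]\gamma,1[$, and $\gamma$ is the optimal linear convergence rate exactly when $\beta\neq\frac{1}{1+\sin\theta_F}$ or $\theta_F=\frac{\pi}{2}$.
\end{theorem}
\begin{proof}
On $U^\perp\cap V^\perp$ we have $T=I$. On $U\cap V$ we have $T=\tau I$, where $\tau:=1-\alpha+\alpha\kappa^2=1-4\alpha\beta(1-\beta)$. We first check that~\eqref{eq:rate} says
\begin{equation}\label{eq:max}
\gamma=\max\{\tau,r(c_F)\}.
\end{equation}
Since $\zeta_\pm(\cb)^2=|\kappa|$, we have
\begin{equation}\label{eq:threshold}
\lambda_\pm(\cb)=1-\alpha+\alpha|\kappa|\geq\tau\geq0.
\end{equation}
By~\eqref{eq:product}, $c(\alpha,\beta)$ is the least $c\geq0$ at which $\lambda_+\lambda_-\geq\tau^2$; hence $c(\alpha,\beta)\leq\cb$. Proposition~\ref{prop:r} now gives~\eqref{eq:max} and $\gamma<1$.

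Let $x\in W$ be an eigenvector of $H$ with eigenvalue $c$, so that $|c|\leq c_F<1$ by Fact~\ref{fact:H}. By~\eqref{eq:powers},
$$T^kx=a_k(c)\,x+b_k(c)\,Bx.$$
If $c=0$, then $b_k(c)=0$ by~\eqref{eq:b}. If $c\neq0$, then $x$ and $Bx$ are linearly independent: otherwise $x$ would be an eigenvector of $P_V$, hence also of $P_U=H+I-P_V$, and $c$ would be an integer. In both cases,
\begin{equation}\label{eq:norm}
\|T^kx\|\asymp|a_k(c)|+|b_k(c)|\asymp r(c)^k+|b_k(c)|,
\end{equation}
where the last step uses the scalar identity in~\eqref{eq:powers}. By~\eqref{eq:b}, $|b_k(c)|$ is at most a constant times $r(c)^k$ when the roots are distinct. It equals $2\alpha\beta|c|\,k\,r(c)^{k-1}$ when they coincide, that is, when $\beta^2c^2=\kappa$. Since $r(\cb)>0$ if $\cb>0$, we obtain
\begin{equation}\label{eq:mode}
r(c)^k+|b_k(c)|\asymp\begin{cases}
k\,r(c)^k,&\text{if }|c|=\cb>0;\\
r(c)^k,&\text{otherwise.}
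\end{cases}
\end{equation}

Choose a basis of $\R^n$ adapted to~\eqref{eq:split} whose vectors in $W$ are eigenvectors of $H$. Up to constants, the norm of a matrix is the largest norm of the images of these vectors. Within $W$ the slowest decay occurs at the eigenvalue $c_F$, because $r(c)\leq r(c_F)$, with strict inequality if $|c|=\cb<c_F$. The vectors in $U\cap V$ contribute $\tau^k$, and $\tau\leq r(\cb)$. Thus $\|T^k-P_{U^\perp\cap V^\perp}\|$ has order $k\gamma^k$ if $c_F=\cb>0$, and order $\gamma^k$ otherwise. This is~\eqref{eq:order}, since
\begin{equation}\label{eq:critical}
\beta^2c_F^2-\kappa=(1-\beta)^2-\beta^2s_F^2
\end{equation}
vanishes precisely for $\beta=\frac{1}{1+s_F}$. Finally, taking $k$th roots in~\eqref{eq:order} shows that $T|_{U+V}$ has spectral radius $\gamma<1$, whence $\gamma(T)=\gamma$.
\end{proof}

\begin{remark}
Both exceptional conditions can be seen in the second formula of~\eqref{eq:b}. The sum produces a factor $k$ at a double root, and the coefficient $2\alpha\beta c$ removes it at a right angle. Ties among the moduli of the eigenvalues need no attention, although they do occur: for $\alpha=1$, the function $r$ is constant on $[0,\cb]$.
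\end{remark}

We turn to the best choice of the parameters, which is~\cite[Theorem~3.2]{AC19}.

\begin{theorem}\label{th:optimal}
For all $\alpha\in\,]0,1]$ and $\beta\in\,]0,1[$,
$$\gamma(T_{\alpha,\beta})\geq\frac{1-\sin\theta_F}{1+\sin\theta_F},$$
with equality if and only if $\alpha=1$ and $\beta=\beta^\star:=\frac{1}{1+\sin\theta_F}$. This minimal value is the optimal linear convergence rate of $T_{1,\beta^\star}$ exactly when $\theta_F=\frac{\pi}{2}$.
\end{theorem}
\begin{proof}
Take $c=c_F$, so that $|\lambda_\pm|\leq\gamma<1$. By~\eqref{eq:product}, $(1-2\alpha\beta)^2\leq\lambda_+\lambda_-\leq\gamma^2$. Also,
$$(1-\gamma)^2\leq|1-\lambda_+|\,|1-\lambda_-|=\alpha^2\left|(1+\zeta_+\zeta_-)^2-(\zeta_++\zeta_-)^2\right|=(2\alpha\beta s_F)^2.$$
Therefore
$$1-\gamma\leq2\alpha\beta s_F\leq(1+\gamma)s_F,$$
which is the asserted bound. At $(1,\beta^\star)$ we have $c_F=\cb$ by~\eqref{eq:critical}, so $\gamma=\kappa=\frac{1-s_F}{1+s_F}$ by~\eqref{eq:threshold}.

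Conversely, equality forces $2\alpha\beta=1+\gamma=2\beta^\star$, and then $(1-\alpha)c_F=0$ by~\eqref{eq:product}. If $c_F>0$, this gives $\alpha=1$. If $c_F=0$, so does $1-\alpha\leq\tau\leq\gamma=0$. Hence $\beta=\beta^\star$. The last assertion is contained in Theorem~\ref{th:rate}.
\end{proof}

\section{Comparison with other approaches}\label{sec:comparison}

The proof in~\cite{AC19} imports from~\cite{BCNPW16} a normal form for the two projectors and the characterization of optimal rates by semisimple eigenvalues. It relies on~\cite{AAMR} for the nonexpansiveness and the fixed points of $T$. None of this is used above, and Table~\ref{tbl:comparison} shows what replaces each of the computations.

\begin{table}[ht!]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{3.2cm}|p{6.2cm}|p{5cm}|}
\hline
Task & In~\cite{AC19} & Here\\
\hline\hline
Reduction to scalars & Block matrices, with an enlargement of the space if $\dim U+\dim V\geq n$ & The recurrence~\eqref{eq:recurrence}\\
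\hline
Ordering the moduli & Signs of the derivatives of two piecewise functions & Monotonicity of $\beta c+\sqrt{\beta^2c^2-\kappa}$ and of~\eqref{eq:product}\\
\hline
Convergence and attainment of the rate & Kernels of three block matrices and of their squares & The geometric sum~\eqref{eq:b}\\
\hline
Best parameters & Gradients and boundary analysis on three regions & The products $\lambda_+\lambda_-$ and $(1-\lambda_+)(1-\lambda_-)$\\
\hline
\end{tabular}
\caption{The steps of the two proofs}\label{tbl:comparison}
\end{table}

For related methods, the papers~\cite{FG17,LWZ26} split the normal form into $2\times2$ blocks, and~\cite{FG17} uses the trace and the determinant of one block to prove optimality of its parameters. Both still depend on the normal form, the enlargement of the space and the theory of matrix powers in~\cite{BCNPW16}.

The scalar part of our argument has a classical model. With $\omega=2\beta$ and $\nu=\zeta_\pm^2$, the quadratic equation becomes Young's relation $(\nu+\omega-1)^2=\omega^2c^2\nu$, and $2\beta^\star$ is his optimal relaxation factor~\cite{Y54}. The recurrence~\eqref{eq:recurrence} is an analogue of the link between over-relaxation and second order Richardson iteration~\cite{GV61}. For $\alpha=1$, the inequality $\gamma\geq|1-2\alpha\beta|$ corresponds to Kahan's determinant bound~\cite{K58}.

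\section{Extension to Hilbert spaces}\label{sec:hilbert}

Proposition~\ref{prop:powers} is purely algebraic, so it holds in any dimension. It only remains to make the estimates uniform in $c$ and to use approximate eigenvectors.

\begin{theorem}\label{th:hilbert}
Let $U\neq V$ be closed subspaces of a real Hilbert space, with $U\cap V\neq\{0\}$ and $c_F<1$. Then~\eqref{eq:order} holds for all $\alpha\in\,]0,1]$ and $\beta\in\,]0,1[$, with $\gamma$ given by~\eqref{eq:rate}.
\end{theorem}
\begin{proof}
Since $\|L(u,v)\|^2\geq(1-c_F)(\|u\|^2+\|v\|^2)$, the subspace $W$ is closed and $L$ is an isomorphism. Hence the decomposition~\eqref{eq:split} persists, and the proof of Fact~\ref{fact:H} shows that $\pm c_F$ are the extreme points of the spectrum of $H|_W$. In view of~\eqref{eq:max}, \eqref{eq:threshold} and~\eqref{eq:mode}, it suffices to prove
$$\|T^k|_W\|\asymp e_k:=r(c_F)^k+|b_k(c_F)|.$$

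For the upper bound, \eqref{eq:powers} and the spectral theorem reduce the task to showing that $|b_k(c)|\leq Ce_k$ for $|c|\leq c_F$, with $C$ independent of $c$ and $k$. By~\eqref{eq:b},
$$\sqrt{|\beta^2c^2-\kappa|}\;|b_k(c)|\leq r(c)^k\qquad\text{and}\qquad|b_k(c)|\leq2|c|\,k\,r(c)^{k-1}.$$
The first bound suffices if $c_F<\cb$, and the second if $c_F=\cb$. If $c_F>\cb$, fix $d\in\,]\cb,c_F[$. Use the first bound for $|c|\geq d$, and the second for $|c|<d$, where $r(c)\leq r(d)<r(c_F)$.

For the lower bound, if $c_F=0$ then $H|_W=0$ and $\|T^k|_W\|=r(0)^k=e_k$. Otherwise, take unit vectors $x_m\in W$ with $Hx_m-c_Fx_m\to0$. Then $\|P_Ux_m\|^2+\|P_Vx_m\|^2\to1+c_F$. The identity $P_VH=HP_U$ gives $\langle Hx_m,P_Vx_m-P_Ux_m\rangle=0$, so $\|P_Vx_m\|^2-\|P_Ux_m\|^2\to0$. Thus $\|P_Vx_m\|^2\to\frac{1+c_F}{2}$. Since $B=\kappa I$ on $V$ and $B=-I$ on $V^\perp$, formula~\eqref{eq:powers} yields
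$$\|T^k|_W\|^2\geq\lim_{m\to\infty}\|T^kx_m\|^2=\frac{1+c_F}{2}\big(a_k(c_F)+\kappa b_k(c_F)\big)^2+\frac{1-c_F}{2}\big(a_k(c_F)-b_k(c_F)\big)^2.$$
As $\kappa\neq-1$, the right-hand side is a fixed positive definite quadratic form in $(a_k(c_F),b_k(c_F))$. It has order $e_k^2$ by the second relation in~\eqref{eq:norm}.
\end{proof}

The proof of Theorem~\ref{th:optimal} involves only the number $\gamma$, so the best parameters are also the same in this setting.

\section{Conclusions}\label{sec:conclusions}

The identity $BA+(2\beta-1)I=2\beta BH$ reduces the AAMR method for two subspaces to a scalar quadratic equation. From it we have recovered the rate, the criterion for its attainment and the best parameters found in~\cite{AC19}, together with the exact order of the error. The same conclusions hold in Hilbert spaces when the Friedrichs angle is positive. The identity depends on the linearity of the projectors, and we make no claim about general convex sets.

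\end{document}
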